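# Degrees of freedom of self-modeling warping functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In self-modeling registration, the warping functions of $n$ curves are built from $q$ shared components. We ask how much such a model can overfit when neither the components nor the structural mean are smoothed. We consider least squares applied to linearly interpolated measurements on a regular grid of $m$ intervals, with independent sub-Gaussian errors. We prove an oracle inequality in which the noise contributes at most $q/m+q/n$ to the squared error, up to logarithmic factors, as for a matrix of rank $q$. If the components act on the square root of the slope, the order becomes $q/m+q^{3/2}/n$. Both orders are attained, up to logarithms, for pure Gaussian noise when $m$ is large and $2\le q\le\min(m,n)^{1/2}$. If the components act on the logarithm of the slope, one of them suffices to fit any sample of continuous curves arbitrarily well.

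KEY WORDS: Curve registration; Functional data analysis; Oracle inequality; Overfitting; Time warping.

## 1 Introduction

Curves recorded on different individuals often show the same features at different times. Registration removes these differences by warping the time axis of each curve. But a flexible warping function can align noise as well as signal. It can also nearly erase the parts of a curve that do not match the template, a phenomenon known as pinching (Marron et al., 2015). The usual remedy is to make the warping functions smooth.

Gervini and Gasser (2004) proposed a different remedy. They write $w_i(t)=t+\sum_{j=1}^q s_{ij}\phi_j(t)$, where the components $\phi_j$ are shared by all individuals. They argue that this sharing makes their method less liable to overfit than that of Ramsay and Li (1998), who model $\log w_i'$ separately for each curve. However, their components are splines with few coefficients, so their method smooths as well as shares. Their asymptotic theory keeps the number of curves fixed, and they regard a growing number of curves as intractable. It is natural to ask whether sharing alone is enough.

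Related theory relies on a prescribed family of warpings or on smoothing. Kneip and Gasser (1988) prove consistency of self-modeling regression with growing numbers of curves and measurements. Bigot and Gendre (2013) obtain minimax rates for shifted curves, when the number of curves is a small power of the grid size. Claeskens, Devijver and Gijbels (2021) study a mixed-effects model in spline bases. Chakraborty and Panaretos (2021) need no penalty on the warpings, but smooth noisy curves first. Wu (2026) excludes pinching by a Sobolev penalty on $\log w'$. We know of no error bound that holds uniformly over all components and all structural means.

Shared components also appear on other scales. Tucker, Wu and Srivastava (2013) use principal components of $\sqrt{w_i'}$, while Hadjipantelis et al. (2015) use those of $\log w_i'$. Happ et al. (2019) compare these transformations. We will consider the corresponding families of warping functions, though not the fitting procedures of these authors.

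In this article we show that, for independent measurement errors and linearly interpolated data, sharing alone is enough on the linear scale. Up to logarithms, the model has at most $q(n+m)$ degrees of freedom, although it contains arbitrary functions and allows arbitrarily strong pinching. On the square-root scale the bound is $qn+q^{3/2}m$, and the exponent $3/2$ cannot be lowered. On the logarithmic scale sharing alone gives no protection.

## 2 Self-modeling registration without smoothing

### 2.1 The model

Let $T=[0,1]$, $n,m\ge2$ and $t_j=j/m$. We observe

$$x_{ij}=f_i(t_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=0,\dots,m. \tag{1}$$

The $f_i$ are fixed bounded Borel functions. The errors are independent, with $E\exp(\lambda\varepsilon_{ij})\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. As in the algorithm of Gervini and Gasser, the data are interpolated linearly: $x_i=\sum_jx_{ij}b_j$, where $b_j(t)=(1-|mt-j|)_+$.

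A *warping function* is an absolutely continuous map $w$ of $T$ onto $T$ with $w'>0$ almost everywhere. A *fit* is a sample $g=(g_1,\dots,g_n)$ of square-integrable curves $g_i=a_i\,\mu\circ w_i^{-1}$, where the $a_i$ are real numbers, $\mu$ is any Borel function and the $w_i$ are warping functions. Put $\langle g,h\rangle=n^{-1}\sum_i\int g_ih_i$, with norm $\|\cdot\|$. The criterion is

$$\mathrm{AISE}(g)=\|x-g\|^2=\frac1n\sum_{i=1}^n\int\{x_i(w_i(t))-a_i\mu(t)\}^2w_i'(t)\,dt. \tag{2}$$

Let $q\ge1$ and $d=q+1$. The *linear* and *square-root* models with $q$ components are, respectively,

$$w_i'(t)=\mathbf s_i^\top\boldsymbol\psi(t)\qquad\text{and}\qquad\sqrt{w_i'(t)}=\mathbf s_i^\top\boldsymbol\psi(t). \tag{3}$$

The scores $\mathbf s_i\in\mathbb R^d$ and the function $\boldsymbol\psi:T\to\mathbb R^d$ are unknown. We require only that $\boldsymbol\psi$ be integrable in the first model and square-integrable in the second. In either case $\mathcal G_q$ denotes the set of fits. We put

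$$\alpha=1\ \text{ in the linear model},\qquad\alpha=3/2\ \text{ in the square-root model}.$$

Replacing $(\mu,w_i)$ by $(\mu\circ\gamma,w_i\circ\gamma)$, for a common warping function $\gamma$, preserves the fit and both models. In the linear model the $w_i$ lie in an affine space of dimension at most $q$, because $w_i(1)=1$. Taking $\gamma=\bar w^{-1}$ therefore gives $w_i(t)=t+\sum_{j=1}^qs_{ij}\phi_j(t)$ with centered scores. So the linear model is that of Gervini and Gasser with the spline restrictions removed. The square-root model contains the warpings generated by $q$ tangent principal components of $\sqrt{w_i'}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 Components and hidden landmarks

Gervini and Gasser interpret their localized components in terms of hidden landmarks. A version of this interpretation holds for arbitrary components.

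Suppose that the scores of a linear model are given. Follow the vector $(w_1(t),\dots,w_n(t))$ as $t$ increases, keeping a running approximation. Whenever the approximation is wrong by $\delta$ for some curve, record the time, the curve and the sign of the error. Then correct all the curves, in a direction determined by the scores. Appendix A.1 shows that **at most $2(q+1)/\delta$ records determine all $n$ warping functions uniformly to within $\delta$.** This number depends neither on $n$ nor on the roughness of the components.

In the square-root model the error is a symmetric matrix. It then pays to correct its large eigenvalues as well, and the description has length of order $q^{3/2}/\delta$.

The counting argument is that of the perceptron (Novikoff, 1962), which Zhang (2002) used to bound covering numbers. Related entropy bounds for single vectors in subspaces of $L^1$ are due to Bourgain, Lindenstrauss and Milman (1989). Here monotonicity allows a whole path to be described at that cost.

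### 2.3 Estimation error

Define

$$r=\frac{q\log m}{m}+\frac{q^\alpha\log(2q)\log n}{n},\qquad\omega^2=\frac1n\sum_{i,j}\int b_j(t)\{f_i(t)-f_i(t_j)\}^2dt.$$

The quantity $\omega$ measures discretization error. If every $f_i$ has Lipschitz constant at most $\Lambda$, then $\omega\le\Lambda/m$. If every $f_i$ has total variation at most $V$, then $\omega^2\le V^2/m$.

**Theorem 1.** *Consider data (1) and either model in (3). For each $\zeta>0$, with probability at least $1-e^{-\zeta}$, all $g,\hat g\in\mathcal G_q$ satisfy*

$$\|\hat g-f\|\le\|g-f\|+\{\mathrm{AISE}(\hat g)-\mathrm{AISE}(g)\}_+^{1/2}+2\omega+C\sigma\Big(r+\frac{\zeta}{nm}\Big)^{1/2}.$$

The proof is in Appendices A.1–A.3. The model need not be correct, and no bounds are placed on $\mu$, the $a_i$ or the slopes. The inequality is simultaneous, so it covers approximate minimizers and any data-dependent choice of spline basis, however large.

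For example, suppose that $f\in\mathcal G_q$, the variations are at most $V$, and $\hat g$ fits the data at least as well as $f$. Then $\|\hat g-f\|^2=O_P(V^2/m+\sigma^2r)$. For fixed $q$, $V$ and $\sigma$ this is $O_P(m^{-1}\log m+n^{-1}\log n)$.

### 2.4 Consistency

To pass from fitted curves to parameters we need identifiability conditions. Fix $\delta\in(0,1)$. Call $\{a_i,w_i\}$ *admissible* if $\bar a=1$, $\bar w(t)=t$, and all $a_i$ and $w_i'$ lie in $[\delta,1/\delta]$.

**Theorem 2.** *Fix $q$, $\sigma$, $\delta$ and a continuous function $\mu_0$ of bounded variation that is not constant on any interval. Suppose that $f\in\mathcal G_q$ is given by $f_i=a_{0i}\mu_0\circ w_{0i}^{-1}$ with admissible parameters. Let $\hat g\in\mathcal G_q$ have mean $\hat\mu$ and admissible parameters $\{\hat a_i,\hat w_i\}$, with $\mathrm{AISE}(\hat g)\le\mathrm{AISE}(f)+o_P(1)$. Then, as $\min(n,m)\to\infty$,*

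$$\int(\hat\mu-\mu_0)^2+\frac1n\sum_{i=1}^n\Big\{|\hat a_i-a_{0i}|+\sup_t|\hat w_i(t)-w_{0i}(t)|\Big\}\xrightarrow{P}0.$$

No relation between $n$ and $m$ is required, and $\hat\mu$ is not smoothed. The proof is in Appendix A.4.

## 3 Overfitting

### 3.1 Linear and square-root components

A direct measure of overfitting is the amount of pure noise that a model explains. Let $f=0$, let the errors be $\mathcal N(0,\sigma^2)$, and put

$$\mathcal E_q=\|x\|^2-\inf_{g\in\mathcal G_q}\mathrm{AISE}(g).$$

The total available is $E\|x\|^2=2\sigma^2/3$. We regard $nm\,E(\mathcal E_q)/\sigma^2$ as the degrees of freedom of the model.

**Theorem 3.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $2\le q\le\min(m,n)^{1/2}$, both models in (3) satisfy*

$$c\Big(\frac{q\log m}{m}+\frac{q^\alpha}{n}\Big)\le\frac{E(\mathcal E_q)}{\sigma^2}\le C\Big(\frac{q\log m}{m}+\frac{q^\alpha\log(2q)\log n}{n}\Big).$$

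The proof is in Appendix A.5. The restriction $q\le\sqrt m$ agrees with the rule of thumb of Gervini and Gasser. When $n\ge q^{\alpha-1}m\log(2q)$, the two sides have the same order, $q\log m/m$.

For comparison, the best rank-$q$ approximation to an $n\times m$ Gaussian matrix explains a fraction of order $q/m+q/n$. Up to logarithms, then, unsmoothed linear self-modeling overfits as much as principal component analysis does.

The exponent $3/2$ has the following explanation. Squaring creates about $q^2$ products of components, and rapid oscillation makes their local averages act as separate functions. But these averages form a positive semidefinite matrix. If its entries vary independently, they can change the slopes only by about $q^{-1/2}$. A displacement of one grid interval then takes about $\sqrt q$ intervals to build up, which leaves $q^2m/\sqrt q$ effective choices.

### 3.2 Logarithmic components

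Now share a mean function and a single component on the logarithmic scale:

$$\log w_i'(t)=c_i+\psi_0(t)+s_i\psi_1(t), \tag{4}$$

where $c_i$ is the normalizing constant.

**Theorem 4.** *For any continuous curves $x_1,\dots,x_n$, the infimum of (2) under model (4) is zero. This remains true if $a_i=1$ and the $w_i$ are required to lie in any given uniform neighborhood of the identity.*

To see this, divide $T$ into $M$ equal intervals, and each interval into $n$ equal parts. Let $\chi(t)=k$ on the $k$th part of every interval. Take

$$w_i'(t)\propto\exp[-\lambda\{i-\chi(t)\}^2],\qquad\mu(t)=x_{\chi(t)}(t).$$

This is (4) with $s_i=i$, $\psi_0=-\lambda\chi^2$ and $\psi_1=2\lambda\chi$. Each $w_i$ maps each of the $M$ intervals onto itself, so $|w_i(t)-t|\le1/M$. On $\{\chi=i\}$ the residual in (2) is $x_i(w_i(t))-x_i(t)$, which tends uniformly to zero as $M\to\infty$. Elsewhere the residual is bounded, and the integral of $w_i'$ is at most $ne^{-\lambda}$. Letting $M,\lambda\to\infty$ proves the theorem.

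Thus one logarithmic component can give every curve its own portion of the structural mean.

## 4 Discussion

Sharing components does protect against overfitting, but the protection depends on the scale. With one score per curve and no smoothing, model (4) explains all the noise. The linear model with one component explains a fraction that vanishes as $n$ and $m$ grow. On the logarithmic scale, further restrictions such as a small basis or a roughness penalty are indispensable.

Our results have several limitations.

- The errors are independent, so Theorem 1 does not say that correlated amplitude variation is left unabsorbed.
- Interpolation matters. If residuals were summed only over the grid, an unrestricted $\mu$ could reproduce every observation whose registered time is not shared with another.
- The lower bound $q^\alpha/n$ uses overlapping components. It need not hold under the block restrictions of Gervini and Gasser, although the upper bounds do.
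- We have not determined the logarithmic factors in the second term of $r$, obtained a rate for $\hat\mu$, or addressed the cost of minimizing (2).

## A Appendix

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm. Standard facts on nets, sub-Gaussian vectors and random matrices can be found in Vershynin (2018).

### A.1 Coding the warping functions

In the linear model put $z(\mathbf s)=\mathbf s$ and $K=d$. In the square-root model put $z(\mathbf s)=\mathbf s\mathbf s^\top$ and $K=2d^{3/2}$. Denote the Euclidean inner product by a dot. In both cases

$$w_i'(t)=z(\mathbf s_i)\cdot\theta(t),\qquad\theta=z(\boldsymbol\psi).$$

A *test* is a pair $(z,\rho)$, where $\rho$ is called its *cost*. Both models have the $n$ tests $(z(\mathbf s_i),1)$. The square-root model also has the tests $(z(\mathbf y),d)$, where $\mathbf y$ ranges over a fixed $1/4$-net of the unit sphere with at most $9^d$ points. Call $\mathbf e$ *$\delta$-small* if $|z\cdot\mathbf e|\le\delta\sqrt\rho$ for every test.

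**Lemma 1.** *Every fit in $\mathcal G_q$ has a representation with $|\mathbf s_i|\le1$ such that, for almost every $t$,*

$$\mathbf e\cdot\theta(t)\le\delta K\quad\text{for all }\delta>0\text{ and all }\delta\text{-small }\mathbf e. \tag{5}$$

*In this representation $w_i'\le K$ almost everywhere.*

*Proof.* In the linear model, let the scores span a space of dimension $d'\le d$, and project $\boldsymbol\psi$ onto it. The theorem of Kiefer and Wolfowitz (1960) gives probabilities $\pi_i$ such that $A=\sum_i\pi_i\mathbf s_i\mathbf s_i^\top$ is invertible on this space and $\mathbf s_i^\top A^{-1}\mathbf s_i\le d'$ for all $i$. After a linear change of coordinates, $|\mathbf s_i|\le1$ and $d'A$ is the orthogonal projection onto the span. For $\delta$-small $\mathbf e$,

$$\mathbf e\cdot\theta=d'\sum_i\pi_i(\mathbf s_i^\top\mathbf e)w_i'\le\delta\kappa,\qquad\kappa:=d\sum_i\pi_iw_i'.$$

In the square-root model, choose coordinates in which $\int\boldsymbol\psi\boldsymbol\psi^\top$ is an orthogonal projection, of rank $d'\le d$. Project the scores onto its range. Then $|\mathbf s_i|^2=\int w_i'=1$. A $\delta$-small symmetric matrix has operator norm at most $2\delta\sqrt d$, by the net property. Hence $\mathbf e\cdot\theta\le\delta\kappa$ with $\kappa:=2\sqrt d\,(d/d')|\boldsymbol\psi|^2$.

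In both cases $\kappa>0$ almost everywhere and $\int\kappa=K$. Apply the common time change $\gamma$ that is inverse to $t\mapsto K^{-1}\int_0^t\kappa$. This replaces $\theta$ by $(\theta\circ\gamma)\gamma'$ and $\kappa$ by the constant $K$, which gives (5). Finally, $z(\mathbf s_i)$ is 1-small, so $w_i'\le K$. ∎

Now let $\theta$ be any integrable function satisfying (5), and put $\Theta(t)=\int_0^t\theta$. We construct a step function $\hat\Theta$, starting at zero, with error $\mathbf e=\Theta-\hat\Theta$. Whenever a test has $|z\cdot\mathbf e|\ge\delta\sqrt\rho$, add

$$\operatorname{sign}(z\cdot\mathbf e)\,\delta\sqrt\rho\,z$$

to $\hat\Theta$. Repeat at the same time point until no such test remains, and then let $t$ advance.

Since $|z|\le1$, a correction lowers $|\mathbf e|^2$ by at least $2\delta^2\rho-\delta^2\rho=\delta^2\rho$. Between corrections $\mathbf e$ is $\delta$-small, so

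$$\frac{d}{dt}|\mathbf e|^2=2\,\mathbf e\cdot\theta\le2\delta K.$$

The total cost of the corrections is therefore at most $2K/\delta$. In particular their number is finite, and $|z(\mathbf s_i)\cdot\mathbf e(t)|\le\delta$ for all $i$ and $t$. This proves the claims of Section 2.2.

We record the corrections, without their times, as a word in an alphabet of $2n+18$ letters. A signed test $(z(\mathbf s_i),1)$ takes one of the first $2n$ letters. A signed net test takes $d$ of the other letters, which is possible because $2\cdot9^d\le18^d$. The length of the word equals the total cost.

**Lemma 2.** *Let $\theta$ satisfy (5). Let $\tilde{\mathbf s}_i$ be points of the unit ball with $|\tilde{\mathbf s}_i-\mathbf s_i|\le\delta/(16K)$. There is a word of length at most $4K/\delta$ with the following property. For each $t$, an initial segment of the word, nondecreasing in $t$, together with $\delta$ and the $\tilde{\mathbf s}_i$, determines all the numbers $z(\mathbf s_i)\cdot\Theta(t)$ to within $\delta$.*

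*Proof.* Run the construction with $\delta/2$, and decode the word using $\tilde{\mathbf s}_i$ in place of $\mathbf s_i$. Each inner product between two tests changes by at most $4\delta/(16K)$. The step sizes $(\delta/2)\sqrt\rho$ sum to at most $2K$. The additional error is thus at most $\delta/2$. ∎

For $\delta\le1$ we choose the $\tilde{\mathbf s}_i$ from a fixed net of the unit ball with at most $(48K/\delta)^d$ points. We call this the *$\delta$-rounding* of the scores.

### A.2 Polynomial families

Let $\boldsymbol\varepsilon\in\mathbb R^N$, with $N=n(m+1)$, be the vector of errors.

**Lemma 3.** *Let $\mathbf Y:\mathbb R^P\to\mathbb R^N$, $P\ge1$, be a fixed polynomial map of degree at most 6. With probability at least $1-e^{-\zeta}$,*

$$|\boldsymbol\varepsilon\cdot\mathbf Y(\xi)|\le C\sigma\{P\log(e+N/P)+\zeta\}^{1/2}|\mathbf Y(\xi)|\quad\text{for all }\xi.$$

*Proof.* Put $k=P+1$. If $k\ge N$, use the standard bound $|\boldsymbol\varepsilon|\le C\sigma(N+\zeta)^{1/2}$.

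Otherwise consider a unit vector $\mathbf y=\lambda\mathbf Y(\xi)$. Define $\tilde{\mathbf y}$ by setting to zero the coordinates larger than $k^{-1/2}$ in absolute value, and rounding the others toward zero to multiples of $\sqrt k/N$. Then $|\tilde{\mathbf y}|\le1$. Also, $\mathbf y-\tilde{\mathbf y}$ is the sum of a $k$-sparse vector of norm at most one and a vector of norm at most $\sqrt{k/N}$.

The vector $\tilde{\mathbf y}$ is determined by comparing each coordinate of $\mathbf y$ with at most $5N/k$ thresholds. That is, it is determined by the signs of between $N$ and $5N^2/k$ polynomials of degree at most 7 in $(\lambda,\xi)$. Now $M\ge k$ polynomials of degree at most $\nu$ in $k$ variables have at most $(8e\nu M/k)^k$ sign patterns (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). So there are at most $(280eN^2/k^2)^k$ possible vectors $\tilde{\mathbf y}$.

Apply a union bound to these vectors, the standard maximal inequality to the $k$-sparse vectors, and the bound on $|\boldsymbol\varepsilon|$ to the remainder. With probability at least $1-e^{-\zeta}$, each of the three contributions is at most $C\sigma\{k\log(eN/k)+\zeta\}^{1/2}$. ∎

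### A.3 Proof of Theorem 1

Write $f_{ij}=f_i(t_j)$ and define

$$y_{ij}=\int b_j(g_i-f_{ij}),\qquad L(g)=\frac1n\boldsymbol\varepsilon\cdot\mathbf y,\qquad D(g)^2=\frac1n\sum_{i,j}\int b_j(g_i-f_{ij})^2.$$

We will prove that, with probability at least $1-e^{-\zeta}$,

$$|L(g)|\le\Delta D(g)\quad\text{for all }g\in\mathcal G_q,\qquad\Delta=C\sigma\{r+\zeta/(nm)\}^{1/2}. \tag{6}$$

This implies the theorem. Indeed, $\sum_jb_j=1$ on $T$, so

$$\sum_jb_j(x_{ij}-g_i)^2=(x_i-g_i)^2+\sum_jb_j(x_{ij}-x_i)^2.$$

Hence $\mathrm{AISE}(g)=D(g)^2-2L(g)$ plus a term not depending on $g$. With $\eta^2=\{\mathrm{AISE}(\hat g)-\mathrm{AISE}(g)\}_+$, inequality (6) gives

$$D(\hat g)^2-D(g)^2\le\eta^2+2\Delta\{D(\hat g)+D(g)\},$$

and so $D(\hat g)\le D(g)+\eta+2\Delta$. Finally, Minkowski's inequality gives $|D(g)-\|g-f\||\le\omega$ for every $g$.

If $d>m$, then $r\ge\log2$, and (6) follows from $|\mathbf y|^2\le nD(g)^2/m$ and the bound on $|\boldsymbol\varepsilon|$. So assume $d\le m$. The plan is to express $\mathbf y$ as an average of vectors with short descriptions. We use Maurey's sampling method (Pisier, 1981), with sample sizes that vary by level as in multilevel Monte Carlo (Giles, 2008).

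**Step 1: change of variables.** Represent $g$ as in Lemma 1, and put $h_{ij}(t)=a_i\mu(t)-f_{ij}$. Then $y_{ij}=\int b_j(w_i)h_{ij}w_i'$. Define

$$Q_{ij}=\int1\{b_j(w_i)>0\}\,h_{ij}^2\,w_i'=\int_{\{b_j>0\}}(g_i-f_{ij})^2.$$

We claim that

$$\sum_{i,j}Q_{ij}\le8nD(g)^2. \tag{7}$$

Fix a curve and a grid interval. Let $J$ be the increment of $f_i$ across the interval, and let $I$ be the integral over it of the squared difference between $g_i$ and the linear interpolant of $f_i$. The interval contributes $I+J^2/(6m)$ to $nD(g)^2$. It contributes at most $4I+4J^2/(3m)$ to $\sum Q_{ij}$. This proves (7).

**Step 2: slopes.** Let $k_*=\lceil\log_2K\rceil$. For almost every fixed $t$, the constant function with value $\theta(t)$ satisfies (5). Apply Lemma 2 to this function at time one, using the 1-rounding of the scores. For $1\le k\le k_*$ we obtain a word of length at most $4K2^{-k}$ that determines numbers $\hat u_i^{(k)}(t)$ within $2^k$ of $w_i'(t)$. Choosing the first such word in a fixed order makes these numbers measurable in $t$. Put

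$$u_i^{(0)}=w_i',\qquad u_i^{(k)}=(\hat u_i^{(k)}-2^k)_+,\qquad u_i^{(k_*+1)}=0.$$

Then $0\le w_i'-u_i^{(k)}\le\min(w_i',2^{k+1})$ for $0\le k\le k_*+1$. The differences $U_i^{(k)}=u_i^{(k)}-u_i^{(k+1)}$ therefore satisfy $|U_i^{(k)}|\le\min(w_i',2^{k+2})$, and

$$\sum_{k=0}^{k_*}U_i^{(k)}=w_i',\qquad\sum_{k=0}^{k_*}2^{-k}\{U_i^{(k)}\}^2\le16w_i'. \tag{8}$$

For the inequality, split the sum according to whether $2^{k+2}\le w_i'$. Each part is bounded by a geometric series with sum at most $8w_i'$.

**Step 3: positions.** For $l\ge1$, apply Lemma 2 to $\theta$ with $\delta=2^{-l}/m$ and the corresponding rounding. This gives a word of length at most $4Km2^l$ and approximations $\hat w_i^{(l)}(t)$ within $2^{-l}/m$ of $w_i(t)$. Put

$$b_{ij}^{(0)}=0,\qquad b_{ij}^{(l)}=\{b_j(\hat w_i^{(l)})-2^{-l}\}_+.$$

Since $b_j$ is $m$-Lipschitz on $\mathbb R$, we have $0\le b_j(w_i)-b_{ij}^{(l)}\le\min\{b_j(w_i),2^{1-l}\}$. The differences $V_{ij}^{(l)}=b_{ij}^{(l)}-b_{ij}^{(l-1)}$ satisfy

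$$\sum_{l\ge1}V_{ij}^{(l)}=b_j(w_i),\qquad|V_{ij}^{(l)}|\le2^{2-l}\,1\{b_j(w_i)>0\}. \tag{9}$$

By dominated convergence, $\mathbf y=\sum_l\mathbf y^{(l)}$, where $y_{ij}^{(l)}=\int V_{ij}^{(l)}h_{ij}w_i'$.

**Step 4: sampling.** Draw independent uniform times $\tau_{k\nu}$, for $0\le k\le k_*$ and $1\le\nu\le m2^k$. Their number is $R\le4Km$. Define

$$Y_{ij}^{(l)}=\sum_{k=0}^{k_*}\frac1{m2^k}\sum_{\nu=1}^{m2^k}\big(V_{ij}^{(l)}U_i^{(k)}h_{ij}\big)(\tau_{k\nu}).$$

Let $E_\tau$ denote expectation over these times only. By (8), $E_\tau\mathbf Y^{(l)}=\mathbf y^{(l)}$. The support of $b_j$ has length at most $2/m$, so Cauchy–Schwarz and (9) give $(y_{ij}^{(l)})^2\le32\cdot4^{-l}Q_{ij}/m$. By (8) and (9), the variance of $Y_{ij}^{(l)}$ is at most $256\cdot4^{-l}Q_{ij}/m$. Summing and using (7), we obtain

$$E_\tau|\mathbf Y^{(l)}|\le48\cdot2^{-l}(n/m)^{1/2}D(g). \tag{10}$$

**Step 5: counting.** Fix $l$ and sort the sampled times. The *code* of $\mathbf Y^{(l)}$ consists of the following:

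1. The roundings of the scores used for the slopes and for position levels $l$ and $l-1$. Level zero needs none.
2. The position words of these levels, with a separator marking the initial segment that belongs to each sampled time.
3. For each sampled time, its level $k$ in unary and its slope words of levels $k$ and $k+1$, where these exist.

Item 1 has at most $(48Km2^l)^{3nd}$ values. Item 2 has length at most $2(4Km2^l+R)$. Item 3 has length at most

$$CRk_*+\sum_{k=0}^{k_*}m2^k\cdot8K2^{-k}\le CKmk_*.$$

The alphabet has at most $2n+20$ letters. Since $d\le m$, the logarithm of the number of codes is at most $C2^lH$, where

$$H=nmr=qn\log m+q^\alpha m\log(2q)\log n.$$

The code determines, at the sampled times, every $V_{ij}^{(l)}$ and every required $u_i^{(k)}$ with $k\ge1$. What remains is $h_{ij}=a_i\mu-f_{ij}$ at these times and $u_i^{(0)}=z(\mathbf s_i)\cdot z(\boldsymbol\psi)$ at the $m$ times of level zero. Given the code, $\mathbf Y^{(l)}$ is thus a fixed polynomial map, of degree at most 6, of the variables $a_i$, $\mathbf s_i$, $\mu(\tau_{k\nu})$ and $\boldsymbol\psi(\tau_{0\nu})$. Their number is $P\le2dn+5Km$. Since $P\log(e+N/P)$ increases with $P$, it is at most

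$$2dn\log(e+m+1)+5Km\log(e+n)\le CH.$$

These polynomial maps do not depend on the errors. Apply Lemma 3 to each of them, with failure probability $2^{-l}e^{-\zeta}$ divided by the number of codes. With probability at least $1-e^{-\zeta}$,

$$|\boldsymbol\varepsilon\cdot\mathbf Y^{(l)}|\le C\sigma(2^lH+\zeta)^{1/2}|\mathbf Y^{(l)}|$$

for all $l$, all fits and almost all choices of sampled times. On this event, (10) gives

$$|L(g)|\le\frac1n\sum_{l\ge1}E_\tau|\boldsymbol\varepsilon\cdot\mathbf Y^{(l)}|\le\frac{C\sigma D(g)}{\sqrt{nm}}\sum_{l\ge1}2^{-l}(2^lH+\zeta)^{1/2}.$$

The series is at most $C(H+\zeta)^{1/2}$, which proves (6). ∎

### A.4 Proof of Theorem 2

The curves $f_i$ are uniformly equicontinuous, so $\omega\to0$. Theorem 1 with $g=f$ gives $\|\hat g-f\|\to0$ in probability.

Put $\lambda_i=a_{0i}/\hat a_i$ and $\gamma_i=w_{0i}^{-1}\circ\hat w_i$. A change of variables gives

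$$\frac1n\sum_i\int(\hat\mu-\lambda_i\mu_0\circ\gamma_i)^2\le\delta^{-3}\|\hat g-f\|^2. \tag{11}$$

Consider the pairs $(\lambda,\gamma)$ for which $\lambda$ and the slopes of the warping function $\gamma$ lie in $[\delta^2,\delta^{-2}]$. They form a compact set in the uniform metric, and this set contains every $(\lambda_i,\gamma_i)$.

The map $(\lambda,\gamma)\mapsto\lambda\mu_0\circ\gamma\in L^2$ is continuous. It is also injective. The supremum norm of the image determines $\lambda$. Its cumulative variation then determines $\gamma$, since the cumulative variation of $\mu_0$ is strictly increasing; this is the device used by Chakraborty and Panaretos (2021). The inverse map is therefore uniformly continuous.

Let $(\lambda,\gamma)$ be the pair giving the smallest term in (11). The triangle inequality, Markov's inequality over $i$ and uniform continuity imply

$$\frac1n\sum_i\Big\{|\lambda_i-\lambda|+\sup_t|\gamma_i(t)-\gamma(t)|\Big\}\xrightarrow{P}0.$$

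Now average the identities $a_{0i}=\lambda_i\hat a_i$ and $\hat w_i=w_{0i}\circ\gamma_i$ over $i$. Admissibility gives $\lambda\to1$ and $\sup_t|\gamma(t)-t|\to0$ in probability. The assertions about $\hat a_i$ and $\hat w_i$ follow from the same identities, and the assertion about $\hat\mu$ follows from (11). ∎

### A.5 Proof of Theorem 3

We may take $\sigma=1$. Since $\mathcal G_q$ is closed under scalar multiplication,

$$\mathcal E_q=\sup_{g\in\mathcal G_q,\ \|g\|>0}\frac{\langle x,g\rangle^2}{\|g\|^2}.$$

For $f=0$ we have $L(g)=\langle x,g\rangle$ and $D(g)=\|g\|$. The upper bound follows by integrating the tail bound (6).

For the lower bound, we use data-dependent samples $g$ in the $L^2$ closure of $\mathcal G_q$ whose norm is nonrandom. For these,

$$E(\mathcal E_q)\ge\{E\langle x,g\rangle\}^2/\|g\|^2. \tag{12}$$

It suffices to obtain the two terms of the lower bound separately.

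Take $B$ disjoint blocks of $5\ell$ grid intervals. On block $\beta$, let $\phi_\beta$ rise linearly from 0 to 1 over $2\ell$ intervals, equal 1 on a plateau of $\ell$ intervals, and return linearly to 0. Let it vanish outside the block. For integers $|\nu_{i\beta}|\le\ell$, put

$$w_i(t)=t+\frac1m\sum_\beta\nu_{i\beta}\phi_\beta(t).$$

The slopes are $1\pm\nu_{i\beta}/(2\ell)$ on the ramps and 1 elsewhere.

Take $a_i=1$. Let $\mu$ be a sum of functions $b_j$ with non-overlapping supports, $h$ of them inside each plateau. In $g_i$, each $b_j$ of block $\beta$ is moved to $b_{j+\nu_{i\beta}}$. Hence $\|g\|^2=2Bh/(3m)$. We will use the variables

$$X_{ij}=\int x_ib_j=\frac{\varepsilon_{i,j-1}+4\varepsilon_{ij}+\varepsilon_{i,j+1}}{6m},\qquad0<j<m.$$

**The term $q\log m/m$.** Take $B=\lfloor q/2\rfloor$, $\ell=\lfloor m/(5B)\rfloor$ and $h=1$. Both $w_i'$ and $\sqrt{w_i'}$ lie in the span of $2B+1\le d$ fixed indicator functions, so $g$ belongs to both models.

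Let $b_j$ be the function placed in block $\beta$. Choose $\nu_{i\beta}$ to maximize $X_{i,j+\nu}$ over the multiples of 3 in $[-\ell,\ell]$. These variables are independent $\mathcal N(0,1/(2m^2))$, and $\ell\ge\lfloor2\sqrt m/5\rfloor$. For large $m$ it follows that $E\langle x,g\rangle\ge cB\sqrt{\log m}/m$. Now (12) gives $E(\mathcal E_q)\ge cq\log m/m$.

**The term $q/n$ in the linear model.** We first describe a construction with general $h\le m/25$ and $G\le n$. Take $\ell=5h$ and $B=\lfloor m/(25h)\rfloor$, and place the $b_j$ five grid points apart within each plateau. Divide the curves into $G$ groups, each of size at least $n/(2G)$.

For a given group and block, let $Z^\nu$ be the sum of $X_{i,j+\nu}$ over the curves in the group and the $b_j$ in the block. The differences $Z^1-Z^{-1}$ are centered normal variables, independent across groups and blocks, with variances at least $chn/(Gm^2)$. Give the whole group the shift $S=\operatorname{sign}(Z^1-Z^{-1})$. Then

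$$Z^S=\tfrac12(Z^1+Z^{-1})+\tfrac12|Z^1-Z^{-1}|. \tag{13}$$

Consequently

$$E\langle x,g\rangle\ge\frac{cB}{m}\Big(\frac{Gh}{n}\Big)^{1/2},\qquad\frac{\{E\langle x,g\rangle\}^2}{\|g\|^2}\ge\frac{cBG}{nm}\ge\frac{cG}{hn}. \tag{14}$$

Take $G=q$ and $h=1$. There are at most $q$ distinct warping functions, so $g$ belongs to the linear model. Then (12) gives $E(\mathcal E_q)\ge cq/n$.

**The term $q^{3/2}/n$ in the square-root model.** Put $q_0=\lfloor q/2\rfloor$. Use $G=q_0^2\le n$ groups, indexed by pairs $(k,l)$. In each block, the signs form a $q_0\times q_0$ matrix $S$ with independent symmetric entries. For a suitable absolute constant $C_0$, its operator norm is at most $h:=\lceil C_0\sqrt{q_0}\rceil$ with probability at least $1/2$. The condition $25h\le m$ holds for $m\ge m_0$.

Use the shifts $S$ in blocks where this norm bound holds, and zero shifts in the other blocks. The norm event is invariant under $\boldsymbol\varepsilon\mapsto-\boldsymbol\varepsilon$. So the zero shifts and the first term of (13) contribute nothing to the expectation. The event is also independent of the absolute differences in (13). Thus (14) remains valid, with a smaller constant, and $G/h\ge cq^{3/2}$.

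It remains to show that $g$ is a limit of fits from the square-root model. On any one grid interval, the slope of group $(k,l)$ is

$$1+A_{kl}/(10h),$$

where $A$ is $0$, $S$ or $-S$, and has operator norm at most $h$. Let $\xi,\xi'$ be jointly normal vectors in $\mathbb R^{q_0}$, each standard, with cross-covariance $\sin\{11\pi/(40h)\}A$. They exist because this matrix has operator norm at most $11\pi/40<1$.

Let $U,U'$ be their coordinatewise signs. Standard normal variables with correlation $\varrho$ have signs with correlation $(2/\pi)\arcsin\varrho$. Therefore $E(U_kU_l')=11A_{kl}/(20h)$, and

$$\tfrac1{11}E(3+U_k+U_l')^2=1+A_{kl}/(10h).$$

Divide the grid interval into $M$ equal pieces. On each piece, let $\boldsymbol\psi$ take every value of $(3,U,U')/\sqrt{11}$ for a fraction of time equal to its probability. Do this on every grid interval. Give group $(k,l)$ the score vector with ones in the first coordinate and in the coordinates of $U_k$ and $U_l'$, and zeros elsewhere.

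Then $\mathbf s_i^\top\boldsymbol\psi\ge1/\sqrt{11}>0$, and the dimension is $2q_0+1\le d$. The resulting warping functions belong to the square-root model and agree with the $w_i$ at all multiples of $1/(Mm)$. They and their inverses converge uniformly as $M\to\infty$. Since $\mu$ is continuous, the fits converge uniformly to $g$. Now (12) and (14) give $E(\mathcal E_q)\ge cq^{3/2}/n$. ∎
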